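# Dynamic Oracle Selection for Sums of Convex Functions: Each Summand at Its Own Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bundle methods for a sum of convex functions usually call every oracle at every candidate. We ask how many calls each single oracle needs if the method selects oracles dynamically and knows the affine maps that couple the summands. For Lipschitz summands, a known compact convex ground set and arbitrary budgets $N_i$, we give a deterministic method that calls oracle $i$ at most $N_i+1$ times. Its error is bounded by a sum of individual errors. Relative to the scale of the summand, these are $O(\mathrm e^{-cN_i/d_i})$ for a function of $d_i$ variables, $O(N_i^{-1/2})$ in Euclidean spaces of any dimension, and $O(N_i^{-2})$ if in addition the gradient is Lipschitz. All constants are absolute. For deterministic methods the bound is optimal in the worst case, up to constant factors in the budgets and the error. Only oracle calls are counted, and convex subproblems are assumed to be solved exactly.

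**Keywords:** nonsmooth optimization, bundle methods, decomposition, oracle complexity

**MSC 2010:** 90C25; 90C60, 65K05

## 1 Introduction

Lagrangian relaxation of coupling constraints leads to sums of many convex functions, each with its own first order oracle. Helmberg and Pichler [11] handle such sums by dynamically selecting a few summands for separate cutting models. In their *affine transformation setting* the solver also knows how the argument of each summand depends on the multipliers. Their instances mix network flow oracles with functions of one variable, and all of these are evaluated at every candidate. Suppose that the selection also decides which oracles are called. Does a simple summand then still have to pay for the size and difficulty of the others?

To make this precise, let $R$ be a finite index set and let $Y\subset\mathbb R^n$ be nonempty, compact and convex. We consider

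$$f^*=\min_{y\in Y}f(y),\qquad f(y)=f_0(y)+\sum_{i\in R}L_i\,f_i(x_i(y)).\tag{1}$$

The method knows $Y$, the continuous convex function $f_0$, the scales $L_i>0$ and the affine maps $x_i\colon\mathbb R^n\to\mathbb R^{d_i}$. Each convex $f_i\colon\mathbb R^{d_i}\to\mathbb R$ is given by an oracle that returns a subgradient.

Every $\mathbb R^{d_i}$ carries its own norm. Throughout, $X_i=x_i(Y)$ lies in the unit ball, and all subgradients of $f_i$ on $X_i$ have dual norm at most one. Thus $L_i$ is a Lipschitz constant times a radius. Each summand is assigned a budget $N_i\ge1$ and any one of the following types whose assumption it satisfies.

| type | further assumption | individual error $\varepsilon_i$ |
|---|---|---|
| V (volumetric) | none | $50\,(1-1/\mathrm e)^{N_i/(2d_i+2)}$ |
| E (Euclidean) | Euclidean norm | $13/\sqrt{N_i}$ |
| S (smooth) | Euclidean norm, $\nabla f_i$ is 1-Lipschitz on $X_i$ | $9/N_i^2$ |

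Up to constants, these are the rates of the center of gravity, subgradient and accelerated gradient methods for minimizing $f_i$ alone [19, 20]. We show that $N_i+1$ calls to oracle $i$, for all $i$ simultaneously, suffice to find $\bar y\in Y$ with

$$f(\bar y)-f^*\le\sum_{i\in R}L_i\varepsilon_i.\tag{2}$$

In particular, for $\delta\in(0,1]$ an error of $\delta\sum_iL_i$ requires at most $5(d_i+1)\ln(50/\delta)$ calls to oracle $i$. This number does not depend on $n$, on $|R|$, on the other summands or on the coupling.

Skipping oracles is the idea of incremental bundle methods [4, 22]. The closest complexity result is due to Dong et al. [3]. For $L$-Lipschitz summands depending on $d_i$ coordinates and a minimizer within distance $r$, they reach error $\epsilon Lr$ with $O(d\log(d/\epsilon))$ calls in total, where $d=\sum_id_i$. Ghadiri et al. [7] extend this to a total cost of $\tilde O(\sum_ic_id_i)$ for given costs $c_i$ per call. However the costs are chosen, such a bound allows some oracle to be called $|R|\,d_i$ times. In the same setting (2) gives $O(d_i\log(|R|/\epsilon))$ calls for every $i$.

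Separate oracle counts are also the aim of gradient sliding, which covers a smooth plus a nonsmooth term [13], two smooth terms [14] and, by nesting, several smooth terms [12]. Centers of gravity are combined with inexact inner solves for one low-dimensional block in [6]. We know of no earlier bound that allows any number of summands of all three types, with arbitrary budgets and absolute constants.

**Outline.** Section 2 presents the selection method and reduces its analysis to conditions on a single summand. Section 3 verifies these for the three types, proves (2) and extends the nonsmooth cases to monotone operators. Section 4 gives a variant with second order cone subproblems and recovers primal solutions in Lagrangian relaxation. Section 5 proves matching lower bounds. It also shows that, for deterministic methods evaluating at feasible points, both oracle selection and knowledge of the affine maps are indispensable. Section 6 concludes.

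**Notation.** The norm on $\mathbb R^{d_i}$ is $\|\cdot\|$ and its dual is $\|\cdot\|_*$. When only one summand is considered, its index is dropped. Points of $\mathbb R^{2d+1}$ are written $z=(x,s,p)$ with $x,s\in\mathbb R^d$, and $e_p$ is the unit vector of the coordinate $p$. We put $a_+=\max\{a,0\}$.

## 2 Dynamic Oracle Selection

Consider a single summand $f$ on $X$. A triple $\omega=(\xi,g,\pi)$ with $\xi\in X$ and $\|g\|_*\le1$ is *valid* if

$$f(\xi)+g^\top x-\pi\le f(x)\qquad\text{for all }x\in X.\tag{3}$$

Valid triples form a convex set, and they satisfy $\pi\ge g^\top\xi$. An oracle call at $\xi$ yields the valid triple $(\xi,g,g^\top\xi)$, which we call *exact*. A *bundle* $W$ is a compact convex set of valid triples that contains an exact one.

Each triple defines a cut

$$\ell_\omega(z)=p-g^\top x-s^\top\xi+\pi\ge0,$$

which holds whenever $x\in X$, $s\in\partial f(x)$ and $p\ge s^\top x$. The cuts therefore localize an argument and a subgradient together. For exact triples they are the affine pieces of the Fitzpatrick function [5]. Put

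$$Z=X\times\{s:\|s\|_*\le1\}\times[-3,4],\qquad Z(W)=\{z\in Z:\ell_\omega(z)\ge0\text{ for all }\omega\in W\}.$$

The summands are tied together by the concave function $\sigma(s)=\min_{y\in Y}\{f_0(y)+\sum_iL_is_i^\top x_i(y)\}$ and the compact convex set

$$C=\Big\{(y,(z_i)_{i\in R}):\ y\in Y,\ z_i=(x_i(y),s_i,p_i)\in Z_i,\ f_0(y)+\sum_iL_ip_i\le\sigma(s)\Big\}.$$

Inserting $y$ into the definition of $\sigma$ shows that every point of $C$ satisfies

$$\sum_iL_i\big(p_i-s_i^\top x_i(y)\big)\le0.\tag{4}$$

Progress is measured by an accuracy certificate in the spirit of [18], here with one aggregate triple per summand. For bundles $W_i$ let

$$\Delta=\min_{\bar y\in Y,\ \omega_i\in W_i}\ \max_{y\in Y}\Big\{f_0(\bar y)-f_0(y)+\sum_iL_i\big(\|x_i(\bar y)-\xi_i\|+\pi_i-g_i^\top x_i(y)\big)\Big\}.\tag{5}$$

**Lemma 1** *Any minimizer of (5) satisfies*

$$f(\bar y)-\Delta\le\min_{y\in Y}\Big\{f_0(y)+\sum_iL_i\big(f_i(\xi_i)+g_i^\top x_i(y)-\pi_i\big)\Big\}\le f^*.\tag{6}$$

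*Furthermore, there are $y^\circ\in Y$ and $z_i^\circ=(x_i(y^\circ),s_i^\circ,p_i^\circ)\in Z_i(W_i)$ with $p_i^\circ\le3$ and*

$$f_0(y^\circ)+\sum_iL_ip_i^\circ=\sigma(s^\circ)-\Delta.\tag{7}$$

**Proof.** The first inequality of (6) follows from $f_i(x_i(\bar y))\le f_i(\xi_i)+\|x_i(\bar y)-\xi_i\|$, the second from (3).

For (7), write each norm in (5) as the maximum of $s_i^\top(x_i(\bar y)-\xi_i)$ over $\|s_i\|_*\le1$. The resulting function is continuous, convex in $(\bar y,\omega)$ and concave in $(y,s)$. By the minimax theorem,

$$\Delta=\max_{y,s}\Big\{\sigma(s)-f_0(y)-\sum_iL_i\max_{\omega_i\in W_i}\big(g_i^\top x_i(y)+s_i^\top\xi_i-\pi_i\big)\Big\}.$$

Let $(y^\circ,s^\circ)$ be a maximizer and let $p_i^\circ$ be the corresponding inner maximum. Then $p_i^\circ\le3$ because $\pi_i\ge g_i^\top\xi_i$, and $p_i^\circ\ge-3$ because $W_i$ contains an exact triple. ■

In the subproblem each summand is represented by a concave function on $\mathbb R^{2d+1}$. A *submodel* is a pair $(W,\psi)$ of a bundle and an upper semicontinuous concave $\psi\colon\mathbb R^{2d+1}\to\mathbb R\cup\{-\infty\}$ such that, for all $z\in Z(W)$,

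$$\psi(z)\ge0\quad\text{and}\quad\psi\text{ is finite in a neighborhood of }z+\tau e_p\text{ for each }\tau>0.\tag{8}$$

An *update rule with budget $N$ and error $\varepsilon>0$* forms an initial submodel $(W^0,\psi^0)$ with one oracle call. In an update it receives a point $z\in Z$ with $p\le s^\top x$ and an affine function $h\ge\psi$ with $h(z)=\psi(z)$. It then makes one oracle call in $X$ and returns a submodel $(W^+,\psi^+)$. For some fixed $\beta\ge0$ we require:

- **(U1)** Every update satisfies $\psi^+\le h+\beta$.
- **(U2)** $\sup_Z\psi^0+N\beta\le\varepsilon$.
- **(U3)** After $N$ updates, $\psi(z+\tau e_p)\ge\psi(z)+\tau$ whenever $\tau\ge0$ and $z,\,z+\tau e_p\in Z$.

By (U1) and (U2) the optimal value of the subproblem will stay small. By (U3) a summand that has used up its budget gains so much from a large $p$ that it is not selected again.

**Algorithm.** Given a rule with budget $N_i$ and error $\varepsilon_i$ for each $i\in R$, put $E=\sum_iL_i\varepsilon_i$, initialize the submodels and repeat the following steps.

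1. If $\Delta\le E$, return a minimizer of (5) and stop.
2. Determine a candidate $(y,z)$ attaining
$$\Phi=\max_{C}\ \sum_iL_i\psi_i(z_i),\tag{9}$$
together with affine functions $h_i\ge\psi_i$ such that $h_i(z_i)=\psi_i(z_i)$ and $\max_C\sum_iL_ih_i=\Phi$.
3. Select any nonempty $J\subseteq\{i\in R:p_i\le s_i^\top x_i(y)\}$. Update the submodel of each $i\in J$ with $z_i$ and $h_i$.

By (4) a selection is always possible. In analogy to [11], one may take a few admissible indices with largest discrepancy $L_i(s_i^\top x_i(y)-p_i)$.

**Theorem 2** *The algorithm is well defined and stops after at most $N_i+1$ calls to oracle $i$, $i\in R$. Its output satisfies $f(\bar y)-f^*\le\Delta\le E$.*

**Proof.** Consider an iteration with $\Delta>E$ and assume inductively that no summand has had more than $N_i$ updates. Take $(y^\circ,z^\circ)$ from Lemma 1. By (7) this point lies in $C$, and it stays in $C$ when all $p_i^\circ$ are raised slightly. By (8) the objective of (9) is finite near the raised point. Hence $\Phi$ is finite and attained, and the optimality condition for convex programs [21, Th. 27.4] provides the functions $h_i$.

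After Step 3 every $\psi_i$ is bounded by $h_i+\beta_i$ if $i\in J$, and by $h_i$ otherwise. The set $C$ never changes, so an iteration increases $\Phi$ by at most $\sum_{i\in J}L_i\beta_i$. Applying this to all earlier iterations and using (U2) gives

$$\Phi\le\sum_iL_i\big(\sup_{Z_i}\psi_i^0+N_i\beta_i\big)\le E.\tag{10}$$

Suppose that some $j$ with $p_j\le s_j^\top x_j(y)$ has already had $N_j$ updates. For small $\tau>0$ form $(1-\tau)(y,z)+\tau(y^\circ,z^\circ)$. By concavity and (8), its objective value is at least $(1-\tau)\Phi$. By (7), it satisfies the last constraint of $C$ with slack at least $\tau\Delta$.

Since $p_j\le1$, for small $\tau$ we may raise the coordinate $p_j$ of this point by $\tau\Delta/L_j$ without leaving $C$. Then (U3) yields

$$\Phi\ge(1-\tau)\Phi+\tau\Delta.$$

Thus $\Delta\le\Phi\le E$, a contradiction. So no summand is updated more than $N_i$ times, and the algorithm stops. The error bound is (6). ■

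## 3 Submodels for Three Classes of Convex Functions

It remains to construct update rules, and for this only one summand needs to be considered. In the first two rules the oracle is called at the component $x$ of the given point $z$, and $W$ is the convex hull of all exact triples obtained so far. The new triple $\omega=(x,g,g^\top x)$ satisfies

$$\ell_\omega(z)=p-s^\top x\le0,\tag{11}$$

whatever subgradient is returned.

The first rule measures a cone $K\subset\mathbb R^D$ by its characteristic function

$$\chi_K(\theta)=\int_K\mathrm e^{-\theta^\top v}\,dv.$$

Let $K$ be closed, convex and pointed with nonempty interior. Then $\chi_K$ is lower semicontinuous and finite exactly on the interior of the dual cone, where it is smooth and strictly convex, see [9]. Barriers of this kind are also used in [3], and keeping a separate volume account for each cone is familiar from rescaling methods for explicitly given cones [2, 15].

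We need Grünbaum's inequality in the following form [16, Lemma 5.12]: under a log-concave probability density, every closed halfspace containing the mean has probability at least $1/\mathrm e$.

**Lemma 3** *For any norm there is an update rule with budget $N$ and error $50(1-1/\mathrm e)^{N/(2d+2)}$.*

**Proof.** Put $D=2d+2$ and $\alpha=1-1/\mathrm e$. For $v=(t,x,s,p)\in\mathbb R^D$ let

$$\nu(v)=\sqrt{3(t^2+\|x\|^2+\|s\|_*^2)},\qquad K^0=\{v:p+6t\ge\nu(v)\},\qquad Q=\{v:p\ge5\nu(v)\}.$$

Then $\{1\}\times Z\subseteq K^0$, and $Q\subseteq K^0$ because $6|t|\le2\sqrt3\,\nu(v)$. Extend the cuts linearly by $\ell_\omega(v)=p-g^\top x-s^\top\xi+\pi t$. For exact triples $\ell_\omega(v)\ge p-\nu(v)$, so their cuts hold on $Q$.

The rule maintains a cone $K$ and a number $\kappa>0$, and it uses

$$\psi(z)=\inf_{\theta\in\Theta}\theta^\top(1,z),\qquad\Theta=\{\theta:\chi_K(\theta)\le\kappa\}.$$

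It starts with $K=K^0$ and $\kappa=\alpha^{-N}\chi_Q(e_p)$. An update with new triple $\omega$ sets

$$K^+=K\cap\{v:\ell_\omega(v)\ge0\},\qquad\kappa^+=\alpha\kappa.$$

At all times $K$ contains $Q$ and $\{1\}\times Z(W)$. The set $\Theta$ is nonempty, closed and convex, and it lies in the dual cone of $K$. Since $e_p$ is an interior point of $Q$, (8) holds.

*(U1) with $\beta=0$.* Write $h(\cdot)=\theta^\top(1,\cdot)$ and $u=(1,z)$. The concave function $v\mapsto\inf_{\theta'\in\Theta}\theta'^\top v-\theta^\top v$ vanishes at $u$ and, by homogeneity, is nonpositive for $t>0$. A local maximum of a concave function is global, so it is nonpositive everywhere. By separation $\theta\in\Theta$, and $\theta$ minimizes $\theta'^\top u$ over $\theta'\in\Theta$.

Let $\bar v$ be the mean of the density $\mathrm e^{-\theta^\top v}/\chi_K(\theta)$ on $K$. We have $u\ne0$ and $-\nabla\chi_K(\theta)=\chi_K(\theta)\bar v\neq0$. The Lagrange condition therefore shows that $u$ is a positive multiple of $\bar v$. By (11), $\ell_\omega(\bar v)\le0$, and Grünbaum's inequality gives

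$$\chi_{K^+}(\theta)\le\alpha\chi_K(\theta)\le\kappa^+.\tag{12}$$

Thus $\theta\in\Theta^+$ and $\psi^+\le h$.

*(U2).* Let $\mu=5\alpha^{N/D}$ and define $\theta$ by $\theta^\top v=\mu(p+6t)$. A linear substitution gives

$$\chi_{K^0}(\theta)=\mu^{-D}5^{D-1}\chi_Q(e_p)\le\alpha^{-N}\chi_Q(e_p).$$

Hence $\psi^0(z)\le\mu(p+6)\le50\alpha^{N/D}$ on $Z$.

*(U3).* After $N$ updates $\kappa=\chi_Q(e_p)$. Let $\theta\in\Theta$ and $\theta_p=\theta^\top e_p>0$. The cone $Q$ is invariant under changing the sign of $(t,x,s)$. Together with convexity of $\chi_Q$ this yields

$$\theta_p^{-D}\chi_Q(e_p)=\chi_Q(\theta_pe_p)\le\chi_Q(\theta)\le\chi_K(\theta)\le\chi_Q(e_p).$$

So $\theta_p\ge1$ for all $\theta\in\Theta$, which implies (U3). ■

If the dimension is large compared to the budget, a proximal term takes the place of the volume.

**Lemma 4** *For the Euclidean norm there is an update rule with budget $N$ and error $13/\sqrt N$.*

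**Proof.** Put $\eta=1/(4\sqrt N)$. After $k$ updates use

$$\psi(z)=\frac kN\min_{\omega\in W}\ell_\omega(z)+\frac\eta2\big(51-\|z-4e_p\|^2\big).$$

On $Z$ the second term is nonnegative and nondecreasing in $p$. This gives (8) and (U3).

The gradient of the new cut $\ell_\omega$ has norm at most $\sqrt3$. By strong concavity of $\psi$ and (11), for all $z'$,

$$\psi^+(z')\le\psi(z')+\frac1N\ell_\omega(z')\le h(z')-\frac\eta2\|z'-z\|^2+\frac{\sqrt3}N\|z'-z\|\le h(z')+\frac{3}{2\eta N^2}.$$

So (U1) holds with $N\beta=6/\sqrt N$. Finally $\psi^0\le51/(8\sqrt N)$, which gives (U2). ■

For smooth summands an update performs one step of an accelerated gradient method [20], in the form given in [1]. The oracle is now called at an averaged point.

**Lemma 5** *If the norm is Euclidean and $\nabla f$ is 1-Lipschitz on $X$, there is an update rule with budget $N$ and error $9/N^2$.*

**Proof.** Put

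$$A_k=\frac{k(k+1)}{N(N+1)},\qquad a_k=A_{k+1}-A_k,\qquad\eta=\frac4{N^2},\qquad\beta=\frac1{N^2(N+1)},$$

so that $a_k^2\le\eta A_{k+1}$. Let $r(x)=\frac\eta2(1-\|x\|^2)$.

After $k$ updates the rule holds a point $x^k\in X$ and a valid triple $\omega^k$ with first component $\xi^k$. Initially $x^0$ is arbitrary and $\omega^0$ is the exact triple at $x^0$. The oracle call at this stage returns $g=\nabla f(w)$ for $w=(A_k\xi^k+a_kx^k)/A_{k+1}$. For $k=0$ this is the initial call at $x^0$. For $u\in X$ define the triple $\omega(u)$ by

$$A_{k+1}\,\omega(u)=A_k\,\omega^k+a_k\,(u,g,g^\top u)+\big(0,0,\tfrac\eta2\|u-x^k\|^2\big).$$

Its first component $\xi$ satisfies $\xi-w=a_k(u-x^k)/A_{k+1}$. By smoothness and convexity, for all $x\in X$,

$$\begin{aligned}A_{k+1}f(\xi)&\le A_{k+1}\big(f(w)+g^\top(\xi-w)\big)+\tfrac\eta2\|u-x^k\|^2\\&\le A_kf(\xi^k)+a_k\big(f(x)+g^\top(u-x)\big)+\tfrac\eta2\|u-x^k\|^2.\end{aligned}$$

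Together with (3) for $\omega^k$, this shows that $\omega(u)$ is valid.

Let $W$ be the convex hull of $\omega^0$, $\omega^k$ and all $\omega(u)$, and put

$$\begin{aligned}h_k(z)&=A_k\ell_{\omega^k}(z)+r(x)+\tfrac\eta2\|x-x^k\|^2,\\ B_k(z)&=A_{k+1}\min_{u\in X}\ell_{\omega(u)}(z)+r(x),\\ \psi&=\min\{h_k+\beta,\ B_k\}.\end{aligned}$$

The function $h_k$ is affine. The function $B_k$ is concave, and it is differentiable because the minimizing $u$ is unique. Both are nonnegative on $Z(W)$, so (8) holds.

Now let $z\in Z$ with $p\le s^\top x$ be the input of the next update. Choosing $u=x$ gives

$$B_k(z)\le h_k(z)+a_k(p-s^\top x)<h_k(z)+\beta.$$

So $\psi=B_k$ near $z$, and $h$ is the tangent of $B_k$ at $z$. Set $x^{k+1}=x$ and $\omega^{k+1}=\omega(u)$ for the minimizing $u$. Then this tangent is exactly $h_{k+1}$, and (U1) follows.

On $Z$ we have $h_0\le2\eta$, and $2\eta+(N+1)\beta=9/N^2$ gives (U2). The slopes of $h_N$ and $B_N$ in $p$ are $A_N=1$ and $A_{N+1}>1$, which gives (U3). ■

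**Theorem 6** *For any assignment of the types V, E, S and any budgets $N_i\ge1$, the algorithm with these rules calls oracle $i$ at most $N_i+1$ times, only at points of $X_i$, and returns $\bar y\in Y$ satisfying (2). In particular, for $\delta\in(0,1]$ an error of at most $\delta\sum_iL_i$ is reached with at most $5(d_i+1)\ln(50/\delta)$ calls to each oracle $i\in R$.*

**Proof.** Combine Th. 2 with Lemmas 3–5. For the last claim use type V throughout with $N_i=\lceil4.4(d_i+1)\ln(50/\delta)\rceil$, and note that $(1-1/\mathrm e)^{2.2}<1/\mathrm e$. ■

The method never uses function values, and the first two rules do not even need an objective function.

**Corollary 7** *Let oracle $i$ evaluate a monotone map $G_i\colon X_i\to\mathbb R^{d_i}$ with $\|G_i\|_*\le1$, and let all summands be of type V or E. With at most $N_i+1$ calls to oracle $i$ the algorithm returns $\bar y\in Y$ such that*

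$$f_0(\bar y)-f_0(y)+\sum_iL_i\,G_i(x_i(y))^\top\big(x_i(\bar y)-x_i(y)\big)\le\sum_iL_i\varepsilon_i\qquad\text{for all }y\in Y.$$

**Proof.** Replace (3) by the condition $G(x)^\top(\xi-x)\le\pi-g^\top x$ for all $x\in X$. It is linear in $\omega$, holds for exact triples by monotonicity and implies $\pi\ge g^\top\xi$. Nothing else about validity was used in proving (7), Lemmas 3 and 4, or termination with $\Delta\le E$. The claim now follows from (5) and

$$G_i(x)^\top(x_i(\bar y)-x)\le\|x_i(\bar y)-\xi_i\|+\pi_i-g_i^\top x.\qquad■$$

## 4 Implementational Aspects

### 4.1 Scaling Matrices Instead of Volumes

Like the center of gravity method, the rule of Lemma 3 requires integration. Ellipsoids avoid this at the usual price of one more factor of the dimension. Here this is only the dimension of the summand itself.

**Lemma 8** *For the Euclidean norm there is an update rule with budget $N$ and error $50\exp(-N/(8(d+1)^2))$ whose functions have the form*

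$$\psi(z)=\sqrt{w_0^2-\|\bar w\|^2}\quad\text{if }w_0\ge\|\bar w\|,\qquad(w_0,\bar w)=M(1,z),$$

*and $\psi(z)=-\infty$ otherwise, with a regular matrix $M$ of order $2d+2$.*

**Proof.** The proof of Lemma 3 works for any $\alpha\in(0,1)$ and any closed pointed convex cone $K^+\supseteq K\cap\{\ell_\omega\ge0\}$ that satisfies (12). For the Euclidean norm $K^0$ is a linear image of the second order cone. Suppose the same holds for $K$.

With $\theta$ as in (12), the section $S=\{v\in K:\theta^\top v=1\}$ is an ellipsoid of dimension $D-1$. Its center is a positive multiple of $\bar v$, so $\ell_\omega\le0$ there. Moreover, $\ell_\omega$ is not constant on $S$, because $e_p\in K$ and $\ell_\omega(e_p)=1$.

The central cut step of the ellipsoid method [8] gives an ellipsoid $S^+\supseteq S\cap\{\ell_\omega\ge0\}$ in the same hyperplane with $\operatorname{vol}S^+\le\mathrm e^{-1/(2D)}\operatorname{vol}S$. Let $K^+$ be the cone over $S^+$. For fixed $\theta$ the value $\chi_K(\theta)$ is proportional to $\operatorname{vol}S$, so (12) holds with $\alpha=\mathrm e^{-1/(2D)}$.

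The characteristic function of the second order cone is a multiple of $(\theta_0^2-\|\bar\theta\|^2)^{-D/2}$. Minimizing a linear function over its level sets gives the stated form of $\psi$. ■

Suppose that $Y$ is a polytope, $f_0$ is linear and all summands use Lemma 4 or Lemma 8. After expressing $\sigma$ by linear programming duality, (9) is a second order cone program. A summand using Lemma 8 enters its objective through a single matrix, and its bundle is needed only for the certificate (5).

### 4.2 Primal Approximations

The application in [11] is the relaxation of

$$\max\Big\{\sum_ic_i^\top u_i:\ \sum_iA_iu_i\le b,\ u_i\in U_i,\ i\in R\Big\}$$

with compact sets $U_i$. For $y\ge0$ its value is bounded above by

$$f(y)=b^\top y+\sum_i\max_{u_i\in U_i}(c_i-A_i^\top y)^\top u_i.$$

Let producer $i$ use $d_i\ge1$ of the resources, *i.e.*, let $A_i$ have $d_i$ nonzero rows, and let $\|A_iu_i\|_1\le\rho_i$ on $U_i$ with $\rho_i>0$.

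**Corollary 9** *Let $B>0$ and $\delta\in(0,1]$. After solving the problem of each producer $i$ at most $5(d_i+1)\ln(50/\delta)$ times, one obtains $\bar y\in[0,B]^n$ and $\bar u_i\in\operatorname{conv}U_i$ with*

$$\sum_ic_i^\top\bar u_i-B\Big\|\Big(\sum_iA_i\bar u_i-b\Big)_+\Big\|_1\ge f(\bar y)-\frac{\delta B}2\sum_i\rho_i.$$

**Proof.** Apply Th. 6 with $Y=[0,B]^n$, $f_0(y)=b^\top y$, maximum norms and $L_i=B\rho_i/2$. The map $x_i(y)$ lists the values $2y_j/B-1$ for the resources $j$ of producer $i$.

Each final aggregate $\omega_i$ is a convex combination of exact triples. Let $\bar u_i$ be the same combination of the producer's solutions. By convexity of $f_i$,

$$(c_i-A_i^\top y)^\top\bar u_i\ge L_i\big(f_i(\xi_i)+g_i^\top x_i(y)-\pi_i\big).$$

Sum over $i$, add $b^\top y$, minimize over $Y$ and use (6). ■

## 5 Lower Bounds

In this section the oracles also return function values. We first show that (2) cannot be improved, apart from constants, even without coupling. The one-summand constructions are classical [10, 19]. We include them to fix the constants and to make clear that they can be run side by side.

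**Theorem 10** *Let $f_0=0$, let $Y$ be the product of the unit balls, and let $x_i(y)$ be block $i$ of $y$. Let summands of type V carry the maximum norm, and let $d_i>N_i$ for the types E and S. For every deterministic method that calls oracle $i$ at most $N_i$ times, there is an instance on which its error is at least $\sum_iL_i\underline\varepsilon_i$, where*

$$\underline\varepsilon_i=\tfrac14\,36^{-N_i/d_i}\ \ (\mathrm V),\qquad\underline\varepsilon_i=(N_i+1)^{-1/2}\ \ (\mathrm E),\qquad\underline\varepsilon_i=\tfrac18(N_i+1)^{-2}\ \ (\mathrm S).$$

**Proof.** The errors of the blocks add up. It therefore suffices to give a resisting oracle for one summand against an arbitrary sequence of $N+1$ points, the last of which is the output.

*Type V.* Split the points into consecutive stages $l=0,\dots,\lfloor N/d\rfloor$ of $d$ points each, the last possibly shorter. Stage $l$ has a cube with center $c^l$ and radius $r_l=4^{-l}$, where $c^0=0$. When a point $x$ arrives, choose among the coordinates not yet used in this stage one with largest $|x_j-c_j^l|$. Let $\zeta_j^l\in\{\pm1\}$ be the sign of $x_j-c_j^l$. Signs left over at the end are arbitrary. Put $c^{l+1}=c^l-\frac12r_l\zeta^l$ and $f=\max_lF_l$ with

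$$F_l(x)=9^{-l}\max\Big\{\|x-c^l\|-r_l,\ \tfrac14r_l+\max_j\zeta_j^l(x_j-c_j^l)\Big\}.$$

The cubes are nested and $F_l\le0$ on cube $l+1$. So the minimum of $f$ over the unit ball is at most $0$.

Consider a point $x$ of stage $l$ and put $\rho=\|x-c^l\|$. The terms fixed up to this moment have maximum at least

$$9^{-l}\max\{\rho-r_l,\ r_l/4\}\ge9^{-l-1}(\rho+r_l).$$

The right hand side bounds all later stages at $x$. The remaining terms of stage $l$ are dominated by the choice of $j$. Hence the oracle can answer with the terms already fixed, and $f(x)\ge\frac14\,36^{-l}$.

*Types E and S.* At point number $k=0,\dots,N$ choose an unused coordinate $j_k$ of largest modulus, with sign $\zeta_k$. For $\mu\ge0$ put $F(x)=\max_k(\zeta_kx_{j_k}-2\mu k)$. Within distance $\sqrt2\mu$ of point $k$, the later terms do not exceed term $k$. At the output $F\ge-2\mu N$, while the minimum of $F$ on the unit ball is at most $-(N+1)^{-1/2}$. For type E take $\mu=0$ and $f=F$.

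For type S take $\mu=\frac14(N+1)^{-3/2}$ and $f=\mu F_\mu$, where

$$F_\mu(x)=\min_u\Big\{F(u)+\frac1{2\mu}\|u-x\|^2\Big\}.$$

The minimizing $u$ lies within distance $\mu$ of $x$, so the answers again do not depend on later terms. The gradient of $f$ is 1-Lipschitz and has norm at most $\mu$. Since $F-\mu/2\le F_\mu\le F$, the error is at least

$$\mu\big((N+1)^{-1/2}-2\mu(N+1)\big)=\tfrac18(N+1)^{-2}.\qquad■$$

Th. 6 relies on skipping oracles and on knowing the maps $x_i$. The latter is what separates the variants `aft` and `dyn` of [11]. The next result shows that giving up either feature can increase the number of calls per oracle exponentially. Its proof adapts the chain arguments of [17, 23].

**Theorem 11** *Let $m\ge2$. Consider instances with $f_0=0$ and $d_i=L_i=1$, and deterministic methods that evaluate only at points of $Y$ and guarantee an error below $1/2$.*

*(a) If every oracle is called at every candidate, some instance with $|R|\le4m^5$ requires at least $m-1$ calls to each oracle.*

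*(b) If oracles may be selected, but the maps $x_i$ are hidden inside oracles for $f_i\circ x_i$, some instance with $|R|=2m$ requires at least $(m-1)/2$ calls per oracle on average.*

On the same instances, with selection and known maps, Th. 6 needs $O(\log m)$ calls per oracle.

**Proof.** Let $Y$ consist of all $y=(y^1,\dots,y^m)$ with each $y^t$ in the standard simplex of $\mathbb R^q$ and $y^1_1=1$. For hidden indices $v_1=1,v_2,\dots,v_m$ put

$$f=\sum_{t=1}^{m-1}H_t,\qquad H_t(y)=\Big(y^t_{v_t}-y^{t+1}_{v_{t+1}}-\frac1{2m}\Big)_+.$$

Then $f^*=0$. We say that $y$ *marks* the index $v$ on level $t$ if $y^t_v>1/(2m)$. A point marks fewer than $2m$ indices per level. If $y$ does not mark $v_t$, then value and subgradient zero are a correct answer for $H_t$ at $y$. If $y$ does not mark $v_m$, telescoping gives $f(y)\ge1/2$.

(a) Take $q=2m^2$. Use one summand with the known argument $y^t_v-y^{t+1}_w$ for each $t<m$ and each pair $(v,w)$. It equals $H_t$ if $(v,w)=(v_t,v_{t+1})$ and is zero otherwise. At candidate $k$ choose $v_{k+1}$ unmarked by the first $k$ candidates. This determines all answers at that candidate consistently. If the method uses at most $m-2$ candidates, choose the remaining indices unmarked also by its output. The error is then at least $1/2$.

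(b) Take $q=2m^3$. Of the $2m$ summands, $m-1$ will be assigned the functions $H_t$ and the others will be zero. In phase $t$, the indices $v_1,\dots,v_t$ are fixed and $H_1,\dots,H_{t-1}$ are assigned. Unassigned oracles answer zero until the last of them is called for the first time in this phase. That oracle becomes $H_t$, the index $v_{t+1}$ is chosen unmarked by all points so far, and the phase ends. The earlier answers of this oracle were correct, because no point of an earlier phase marks $v_t$.

Each phase takes at least $m$ calls. With fewer than $m(m-1)$ calls in total, some phase $t\le m-1$ remains unfinished. Assign $H_t$ to an unassigned oracle not called in this phase, and assign the later functions to any other unassigned oracles. Choose $v_{t+1},\dots,v_m$ unmarked by all evaluation points and by the output. All answers were correct, and the error is at least $1/2$. ■

## 6 Conclusion

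With known affine maps and dynamic oracle selection, each summand of (1) can be charged essentially the number of calls that its class requires in isolation. In terms of deterministic worst-case oracle counts, coupling costs only constant factors for the three classes considered.

The price is paid in the subproblem (9), which involves all summands and is solved up to $\sum_iN_i$ times. We make no claim about running time and have not tested the method numerically. For practical use, the next question is whether the unselected summands can be merged into a common model, as in [11], without losing the bound (10). On the theoretical side, Th. 2 accepts any class of functions for which a rule satisfying (U1)–(U3) can be found. Hölder smooth and strongly convex summands are natural candidates.
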